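# Walking an Unknown Graph While Predicting Its Labels: A Sharp Threshold at Three Moves per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Cesa-Bianchi, Gentile and Vitale showed that a learner exploring an unknown labeled graph can limit its mistakes to the merging degree $\delta$ of the labeling, provided it may jump freely among the nodes it has seen. We ask what remains of this guarantee when the learner has to walk. A depth-first tour visits $n$ nodes in fewer than $2n$ moves. We prove that, for a deterministic tour that also learns, the right constant is exactly 3. For every $0<\eta\le 1$, we give an algorithm that makes at most $(3+\eta)n$ moves and $O(\delta/\eta)$ mistakes, and we show that this mistake bound is optimal up to a constant factor. With $(3-\eta)n$ moves, $\Omega(\eta^2 n)$ mistakes are unavoidable, even when $\delta\le 6$. At the other end of the trade-off, $O(n\log(2/\varepsilon))$ moves suffice for $(1+\varepsilon)\delta$ mistakes.

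*Keywords:* online learning, graph prediction, graph exploration, merging degree

## 1. Introduction

There are two established ways of charging an agent that explores an unknown graph. In graph exploration [3, 8, 10], it pays for each edge it traverses. In the exploration/prediction model of Cesa-Bianchi, Gentile and Vitale [2], it guesses the label of each new node and pays for each wrong guess, while travel is free. The algorithm CGA of [2] makes at most $\delta$ mistakes. Here $\delta$, the *merging degree*, is the sum over all uniformly labeled clusters of the size of the smaller of their inner and outer borders.

The two costs pull in opposite directions. As observed in [2], depth-first search is optimal for travel, yet it can make $\Omega(n)$ mistakes when $\delta$ is constant. CGA avoids these mistakes by jumping: when it runs into a cluster it has met before, it resumes the exploration of that cluster, however far away the unexplored part is. Such jumps are not available to an agent that must pass from neighbor to neighbor, such as a robot, or an offer forwarded along the ties of a social network.

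In this paper we charge both costs, and ask how long a walk must be if its mistakes are to be controlled by the merging degree. It is not clear in advance that any linear length suffices. Our main results, all for deterministic learners that return to their starting node, are as follows.

- For every $0<\eta\le1$, there is an algorithm that makes at most $(3+\eta)n$ moves and $O(\delta/\eta)$ mistakes (Theorem 1).
- With $(3+\eta)n$ moves, the order $\delta/\eta$ cannot be improved. With $(3-\eta)n$ moves, every algorithm makes $\Omega(\eta^2n)$ mistakes on some graphs with $\delta\le6$ (Theorem 2).
- For every $0<\varepsilon\le 1$, there is an algorithm that makes $O(n\log(2/\varepsilon))$ moves and at most $(1+\varepsilon)\delta$ mistakes (Theorem 3).

Hence a mistake bound depending on $\delta$ alone is compatible with $cn$ moves if and only if $c>3$. The algorithms work for any label set and need no knowledge of $n$ or $\delta$.

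Section 2 defines the protocol and Section 3 recalls the merging degree. Section 4 describes the main algorithm, and Section 5 contains its analysis and the matching lower bounds. Section 6 presents the second algorithm, Section 7 discusses running times, and Section 8 lists open questions.

### 1.1. Related work

The closest work is [2], from which we take the prediction protocol, the merging degree, and the idea of pairing the entries into a cluster with the exits from it (Lemma 1). That paper gives no bound on the distance covered by CGA. Sokolov et al. [12] study a self-directed learner on a known graph. They bound its mistakes in terms of the number of border nodes and adapt the merging degree lower bound of [2]. Gentile, Herbster and Pasteris [7] predict similarities on a graph that is disclosed gradually. Neither model charges for travel.

Without labels, Panaite and Pelc [10] explore all edges of an undirected graph in $|E|+O(n)$ moves. For node exploration of weighted graphs, the problem posed in [8], Baligács, Coester and Zbysiński [1] recently obtained a constant competitive ratio. Our question is closer in spirit to constrained exploration. A tether or a limited fuel tank still permits $O(|E|)$ moves [5], but rules out the $O(n)$ overhead of unconstrained exploration [4]. In our setting the constraint is a mistake bound.

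We borrow two techniques from elsewhere. One of the operations in Section 4 is Pósa's path rotation [11]. The rule in Section 6, under which two objects of equal rank merge into one of higher rank, is that of union by rank and of the distributed algorithms in [6, 9].

## 2. The walking/prediction protocol

Let $G=(V,E)$ be a finite, connected, undirected graph with $n$ nodes, in which each node $i$ has a label $y_i$. The learner knows neither $G$ nor $n$. It starts at a *seed* node, whose label it is given. A visited node is *open* if it has an unvisited neighbor, and *closed* otherwise. Before each move the learner is told which nodes are open. When it stands at a node $q$, it can make one of two kinds of *move*.

1. It can traverse an edge from $q$ to a visited node.
2. If $q$ is open, it can *query* $q$. The adversary picks an unvisited neighbor $i$ of $q$ and shows the edges between $i$ and the visited nodes. The learner predicts $y_i$, is told the true label, and now stands at $i$.

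The learner must visit all nodes and finish at the seed. We write $M$ for its number of moves and $m$ for its number of mistakes. If $M$ is ignored, this is the protocol of [2] with the zero-one loss. If $m$ is ignored, depth-first search achieves $M=2(n-1)$, which is necessary on trees.

## 3. Clusters and the merging degree

A *cluster* is a maximal connected set of nodes with a common label. The inner border $\underline{\partial C}$ of a cluster $C$ consists of the nodes of $C$ with a neighbor outside $C$. The outer border $\overline{\partial C}$ consists of the nodes outside $C$ with a neighbor in $C$. The merging degree is

$$\delta=\sum_C\min\big\{|\underline{\partial C}|,|\overline{\partial C}|\big\}.$$

If $\delta=0$ there is only one cluster. Otherwise there are at most $\delta$ clusters.

Like CGA, both of our algorithms predict $y_q$ when they query $q$. A mistake is then a query $(q,i)$ that leads from one cluster to another. We call it an *exit* from the cluster of $q$ and an *entry* into the cluster of $i$. A node becomes a *hub* when a query at it first results in a mistake.

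**Lemma 1.** *In any run of such an algorithm:*

*(i) at most $\delta$ nodes become hubs;*

*(ii) if we form pairs, each consisting of an entry into a cluster and an exit from the same cluster, and no entry or exit is used twice in that role, then there are at most $\delta$ pairs.*

**Proof.** Fix a cluster $C$. Distinct entries into $C$ discover distinct nodes of $\underline{\partial C}$, and distinct exits from $C$ discover distinct nodes of $\overline{\partial C}$. Summing over $C$ gives (ii). The hubs in $C$ belong to $\underline{\partial C}$, and each has an exit of its own. This gives (i). □

## 4. Backtracking, shortcuts, and the algorithm REROUTE

The difficulty already appears in the following situation. The depth-first stack is a long negative path with many open nodes, followed by a positive node $q$. Each query at $q$ yields either a positive leaf or a negative node that later turns out to be connected to the path. The adversary can force a mistake at every such query while $\delta$ stays constant, so the learner must leave $q$ and attend to the path. If it walks down the path, returns to $q$, and then backtracks to the seed, it traverses the path four times.

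However, the mistakes at $q$ also reveal shortcuts from $q$ to the path. Our algorithm, REROUTE, clears a short stretch of the path and returns to $q$, hoping that the next shortcut will let it skip that stretch when it backtracks. This hope can fail, so it stakes only a fixed fraction of the moves it has saved so far. We will see that it fails only $O(\delta)$ times.

### 4.1. The plan and the budget

Fix $0<\eta\le1$ and let $\gamma=\eta/2$. The algorithm maintains a *plan*, which is a walk $W=(w_0,\dots,w_\ell)$ along known edges from the seed to the current node. A node may occur in it more than once. Position $\ell$ is the *top*. We write $W[a,b]$ for the subwalk from position $a$ to position $b$, read backwards if $a>b$, and $\bar P$ for the reverse of a walk $P$.

Certain disjoint, nonempty intervals of positions are designated as *segments*, and their positions are called *marked*. A segment keeps its identity when it grows or shrinks. Two invariants hold.

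- **(P1)** The nodes of a segment have a common label, and so lie in one cluster.
- **(P2)** Every open node occupies a marked position.

Initially the plan consists of the seed, which is marked. A *basic step* is a step of depth-first search:

- If the top is marked and $w_\ell$ is open, query $w_\ell$ and append the new node as a marked position. It joins the top segment if the prediction was correct, and forms a new segment otherwise.
- Otherwise, if $\ell>0$, move to $w_{\ell-1}$ and delete the top.
- Otherwise stop. By (P2), all nodes have been visited.

Let $n'$ be the number of visited nodes, $M'$ the number of moves made so far, and $\mu$ the number of marked positions. The *budget* is

$$B=(3+2\gamma)\,n'-M'-\ell-(1+\gamma)\mu. \tag{1}$$

Initially $B=2+\gamma$. A query adds $\gamma$ to $B$. A basic step that deletes a marked position adds $1+\gamma$, and one that deletes an unmarked position leaves $B$ unchanged.

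REROUTE repeats the following rule until it stops: *if the top is marked and holds an open hub, run a session; otherwise make one basic step.* Sessions are defined next. They are never nested.

### 4.2. Operations

Let $q$ be the hub at which a session starts. We say that the learner is *home* when this marked occurrence of $q$ is the top of the plan.

**Probe.** A probe is a sequence of *trips* from home. If $q$ is closed when a trip is due, the session ends. Otherwise the learner makes basic steps, beginning with a query at $q$, until it is home again. If any query of the trip other than the first is a mistake, the session ends immediately.

Let $X$ be the set of nodes discovered in a completed trip. This set is connected and uniformly labeled, and it has no open nodes. Suppose the first query of the trip was a mistake. Then either $X$ is a whole cluster, or $X$ has a neighbor $v\notin X$ with the same label. In the second case the learner records a *route*, namely a path from $q$ through $X$ to $v$. Its length $g$ satisfies

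$$2\le g\le |X|+1\le 2|X|. \tag{2}$$

The node $v$ was open when the trip began, so it occupies a marked position of the plan. Note that a completed trip leaves the plan unchanged. Since $y_v\ne y_q$, this position is not in the segment of $q$.

The probe is complete when 24 routes have been recorded. It returns a shortest one, together with a marked position of its endpoint.

**Drain.** Make basic steps until the segment at the top has disappeared. If a mistake occurs, the session ends immediately.

The remaining four operations start from home. Below, $P$ and $P'$ are routes of lengths $g$ and $g'$ that lead to positions $a$ and $a'$. The *cost* of an operation is the increase in $M'+\ell$ that it causes before any basic step is made.

**Lift.** Let $I$ consist of the highest positions of some segment, and have the form $[a,z]$ or $[z,a-1]$. Walk along $P$ and then along $W[a,z]$, appending this walk to the plan. Unmark $I$, and make its copy at the end of the plan a new segment. Drain that segment, and return home by deleting the other appended positions, which are unmarked. The cost is at most $2g+2|I|$.

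**Rotate.** Let $a$ lie in the segment $[u,e]$. Walk along $P$, and replace the plan by
$$W[0,a]\ \bar P\ W[\ell,a].$$
The marks at positions $a,\dots,\ell$ move to the reversed copy. What remains of the segment is $[u,a-1]$, and the copy of $[a,e]$ is a new segment at the top. Drain it. The cost is $2g$.

**Bypass.** Suppose $a<a'$ and all positions in $[a,a']$ are unmarked. Without moving, replace $W[a,a']$ by $\bar P P'$. The cost is $g+g'-(a'-a)$.

**Turn.** Suppose $a<a'$, both positions are unmarked, and there is a segment between them. Walk along $P'$, and replace the plan by
$$W[0,a]\ \bar P\ P'\ W[a',\ell]\ P\ W[a,a'].$$
Each segment moves with the subwalk that contains it. Make basic steps until the highest segment of $W[a,a']$ is at the top, and drain it. The cost is $2g+2g'$.

Each of these changes to the plan preserves (P1), (P2) and $\mu$. It therefore lowers $B$ by exactly its cost.

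### 4.3. Sessions

A session that starts with budget $B_0$ sets
$$s=\lceil B_0/16\rceil,\qquad J=\lceil 4/\gamma\rceil,$$
and runs the following *rounds* for $j=1,\dots,J$.

1. Probe. Let $P_j$ and $a_j$ be the route and position returned. Let $S_j=[u_j,e_j]$ be the segment containing $a_j$, and let $h_j=e_j-a_j+1$.
2. If $j=1$ and $h_j>s$, or if $j>1$ and $h_j>3s$, rotate with $P_j$ and end the session.
3. Lift $[a_j,e_j]$ with $P_j$. If nothing is left of $S_j$, end the session.
4. If $j>1$, use $P_{j-1}$ and $P_j$ as follows. If $S_j$ and $S_{j-1}$ are the same segment, bypass. Otherwise turn and end the session.
5. Lift the $s$ highest positions of $S_j$ with $P_j$, or all of them if there are fewer. If nothing is left of $S_j$, end the session.

We check that step 4 is well defined. After round $j-1$, the segment $S_{j-1}$ is $[u_{j-1},a_{j-1}-s-1]$, and the positions in $[a_{j-1}-s,a_{j-1}]$ are unmarked. If $S_j$ is the same segment, then after step 3 all of $[a_j,a_{j-1}]$ is unmarked, and
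$$a_{j-1}-a_j=s+h_j. \tag{3}$$
The bypass does not change the positions up to $a_j$.

If $S_j$ is a different segment, the intervals $[u_j,a_j]$ and $[u_{j-1},a_{j-1}]$ are disjoint, and their upper endpoints are unmarked. So the turn is possible, and it drains the higher of $S_j$ and $S_{j-1}$.

## 5. Analysis

A session can be *interrupted* in four ways:

- (a) a probe finds the hub closed;
- (b) a trip makes a mistake after its first query;
- (c) a drain makes a mistake;
- (d) the session ends in step 3, 4 or 5 with the disappearance of $S_j$ or $S_{j-1}$.

Any other session ends with a completed rotation or after $J$ full rounds. We call it *successful*. The next lemma says that an interruption loses at most half of the budget, while a success increases it.

**Lemma 2.** *Suppose a session starts with budget $B_0>0$ and $\mu_0$ marked positions, and discovers $\nu$ nodes. At its end,*
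$$B\ge B_0/2+\gamma\nu,\qquad \mu\le\mu_0+\nu. \tag{4}$$
*If it is successful and has $j$ rounds, then also*
$$B\ge B_0+j\gamma s/2,\qquad \mu\le\mu_0-js. \tag{5}$$

**Proof.** Only queries increase $\mu$, and they add $\gamma\nu$ to the budget in total. If no probe is completed, the session consists of basic steps and (4) follows. Assume from now on that some probe is completed.

Consider a probe that returns a route of length $g$. By (2), each of its 24 recorded trips deletes at least $g/2$ marked positions, so these deletions add at least $12g$ to $B$. The route is used in at most two lifts and one bypass in its own round, and in one bypass or turn in the next round. If its own round ends with a rotation or a turn, it is used less. The terms involving $g$ in all costs therefore add up to at most $7g$. Each completed probe thus pays for all uses of its route and leaves a surplus of at least $5g\ge10$.

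Let $\Delta$ be the running total of the other changes in $B$. That is, $\Delta$ excludes queries, deletions during probes, and route lengths. A lift of $h$ positions first lowers $\Delta$ by at most $2h$, and once completed it has lowered $\Delta$ by at most $(1-\gamma)h$. Rotations and turns do not lower $\Delta$. By (3), the bypass in round $j$ raises $\Delta$ by $s+h_j$.

Let $\Delta_j$ be the value of $\Delta$ just before step 5 of round $j$. Since $h_1\le s$, we have $\Delta_1\ge -s$. For $j>1$,
$$\Delta_j\ge\Delta_{j-1}-(1-\gamma)(s+h_j)+(s+h_j)\ge\Delta_{j-1}+\gamma s.$$
Hence, after $j\geq 1$ full rounds,
$$\Delta\ge-2s+j\gamma s. \tag{6}$$
Every lift starts with $\Delta\ge-2s$ and involves at most $3s$ positions. So at all times $\Delta\ge-8s\ge-B_0/2-8$. Adding the surplus of the first probe gives (4).

Now suppose the session is successful. If it rotates in round 1, it ends with $\Delta\ge s$. If it rotates in round $j>1$, then by (6) it ends with $\Delta\ge-2s+(j-1)\gamma s+3s\ge j\gamma s$. If it completes all $J$ rounds, then (6) and $J\gamma\ge4$ give $\Delta\ge J\gamma s/2$. In all three cases each round removes at least $s$ of the original marks, and no newly discovered node remains marked. This proves (5). □

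**Lemma 3.** *At most $8\delta$ sessions are interrupted. At most $\delta$ of them are of type (b), and at most $\delta$ are of type (c).*

**Proof.** If $\delta=0$ there are no sessions, so let $\delta\ge1$.

Type (a) occurs at most once for each hub. Each session of type (b) creates a new hub, and so does each mistake made outside a session. By Lemma 1(i), there are at most $\delta$ sessions of type (a), and at most $\delta$ events of the latter two kinds together.

The last mistake of a session of type (c) is an exit from the cluster containing one of its segments $S_j$. The trip that recorded $P_j$ began with an entry into that same cluster. Both mistakes belong to this session, so Lemma 1(ii) bounds the number of such sessions by $\delta$.

For type (d) we count segments. Initially there is one. A mistake outside a session adds one. A session of type (b) or (c) adds at most two: the segment being explored or drained, and the segment created by the last mistake. No other session increases their number, and a session of type (d) decreases it. So there are at most $1+2\delta+2\delta\le5\delta$ sessions of type (d). □

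**Theorem 1.** *Let $0<\eta\le1$. On every connected labeled graph,* REROUTE *satisfies*
$$M\le(3+\eta)n\qquad\text{and}\qquad m\le c_0\,\delta/\eta,$$
*where $c_0$ is an absolute constant.*

The proof tracks the ratio between the number of marks and the budget. Each round of a successful session improves this ratio, and only $O(\delta)$ events can worsen it, each by a bounded amount. We make no attempt to optimize $c_0$.

**Proof of Theorem 1.** Each session discovers at least one node, so the algorithm terminates. Basic steps never lower $B$, so by (4) the budget is positive whenever no session is in progress. At termination, (1) gives $M<(3+2\gamma)n=(3+\eta)n$.

For the mistake bound we may assume $\delta\ge1$. Define
$$\psi=\ln\big(1+\gamma\mu/B\big)\ge0.$$
Initially $\psi\le\ln2$. We follow $\psi$ up to the end of the last session.

After an interrupted session, (4) gives
$$\frac{\gamma\mu}{B}\le\frac{\gamma\mu_0+\gamma\nu}{B_0/2+\gamma\nu}\le\max\Big\{\frac{2\gamma\mu_0}{B_0},\,1\Big\},$$
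so $\psi$ has grown by at most $\ln2$.

The sequence of basic steps that precedes a session also satisfies (4), so it too raises $\psi$ by at most $\ln 2$. At most $\delta$ such sequences contain a mistake, since each of these mistakes creates a hub. If a sequence contains no mistake, the hub on top at its end was discovered before the sequence began. All positions appended during the sequence have then been deleted, and $\psi$ has not grown.

By Lemma 3, the initial value of $\psi$ and all these increases sum to at most $(1+9\delta)\ln2\le7\delta$.

After a successful session with $j$ rounds, (5) and $s\ge B_0/16$ give
$$1+\frac{\gamma\mu}{B}\le 1+\frac{\gamma(\mu_0-js)}{B_0+j\gamma s/2}\le\frac{B_0+\gamma\mu_0}{B_0+j\gamma s/2}\le\frac{1+\gamma\mu_0/B_0}{1+j\gamma/32}.$$
Since $j\gamma\le J\gamma\le4.5$, such a session lowers $\psi$ by at least $j\gamma/64$. Successful sessions therefore have at most $448\delta/\gamma$ rounds in total. Interrupted sessions have at most $8\delta J\le36\delta/\gamma$ rounds.

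Each round has at most 24 mistakes that begin a recorded trip. Every other mistake is of one of four kinds:

- it begins a trip that discovers a whole cluster;
- it begins a trip that is interrupted;
- it interrupts a trip or is made outside a session;
- it interrupts a drain.

Each kind occurs at most $\delta$ times. Thus $m\le24\cdot484\,\delta/\gamma+4\delta$, which proves the theorem. □

### 5.1. Lower bounds

We now show that both the constant 3 and the dependence on $\eta$ are optimal. Here the learner may use any prediction rule.

**Theorem 2.** *Let $0<\eta\le1$, and consider any deterministic learner for labels in $\{-1,+1\}$.*

*(i) If it always makes at most $(3-\eta)n$ moves, then it can be forced to make at least $\eta^2n/250$ mistakes on arbitrarily large graphs with $\delta\le6$.*

*(ii) If it always makes at most $(3+\eta)n$ moves, then for every integer $k\ge1$ it can be forced to make at least $k/(36\eta)$ mistakes on a graph with $\delta\le6k$.*

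The adversary first lets the learner grow a tree without dead ends. It then creates the situation described at the start of Section 4. A learner that makes few mistakes obtains few shortcuts, so at some point it must clear a long stretch before receiving the next one. The adversary withholds that shortcut.

We build the graph during play. Since the learner is deterministic, the same run occurs if the final graph is fixed in advance. The construction has positive integer parameters $k,N,p,K$ and $\sigma\geq 2$. Let $D=N/(4p)$.

The seed is negative and has $k$ neighbors. Each of them starts a *block*, and different blocks meet only at the seed. Each block goes through two stages.

**Stage 1.** Consider the infinite tree rooted at the seed in which a node has two children if its depth is a positive multiple of $\sigma$, and one child otherwise. Nodes with two children are *forks*. Each query in the block reveals a child in this tree, with label $-1$, until $N$ nodes have been revealed.

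Let $T$ be the resulting tree with $N$ edges. Its nodes that have an unrevealed child are called *stubs*, and they are open. The number of unrevealed children of nodes of $T$ is one more than the number of forks in $T$. So there are at most $1+N/\sigma$ stubs.

**Stage 2.** This stage begins with the next query in the block, and lasts until the end of the game. Say this query is at the stub $v_L$. The path $v_0,\dots,v_L$ from the seed is the *spine*. A node of $T$ has *height* $i$ if its nearest spine node is $v_i$. Let $H$ be the current largest height of an open stub, with $H=0$ if there is none.

A query at a stub reveals a node adjacent to no other visited node, and closes the stub. The new node is a negative leaf, unless the rules below make it a *trap*. A trap is positive, and it is initially open and *active*. If $L<N/4$, the block has no traps. Otherwise the following rules apply.

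1. The query at $v_L$ reveals the first trap.
2. A query at an active trap reveals a node adjacent only to the trap, with the label opposite to the prediction. The trap stays open. If the new node is positive, it is a leaf. If it is negative, it is open and is called *pending*.
3. A query at a pending node of an active trap reveals a negative node adjacent to the pending node and to an open stub of height $H$. That stub is called an *anchor*, and it stays open. The new node and the pending node are closed.
4. Let $F$ be the height of the latest anchor of the first trap, with $F=L$ if there is none. The first trap *retires* as soon as $H\le F-D$ or $H=0$. After that, the first query at a stub of height $H$ reveals a second trap, which retires when $H=0$.
5. A query at a retired trap reveals a positive leaf and closes the trap. A query at a pending node of a retired trap reveals a negative node adjacent to all remaining pending nodes of that trap. These nodes and the new node are closed.

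Finally, if the number of queries at active traps over all blocks reaches $K$, then all traps retire and no further trap is created. Each such query is a mistake, so in this case $m\ge K$.

An open node is closed only when one of its neighbors is revealed, and a closed node never gains a neighbor. The answers are therefore consistent with the final graph. Counting its nodes gives
$$n\le1+k(N+N/\sigma+3)+2K. \tag{7}$$

There are at most $2k$ traps, and they form the outer border of the seed's cluster. Each trap is the only inner border node of its own cluster. For each trap, rule 5 creates at most one further cluster, whose outer border is that trap. Hence $\delta\le6k$.

**Lemma 4.** *Suppose the limit $K$ is not reached, and consider a block in which active traps are queried $b$ times. The edges of $T$ are traversed at least $3N-(4b+5)\sigma$ times in total. If $b<p$, they are traversed at least $3N-(4b+5)\sigma+D$ times.*

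**Proof.** Before stage 2, each spine edge has been traversed at least once, and every other edge of $T$ at least twice. During stage 2 the learner visits every stub and the seed.

If $L<N/4$, the block is a tree. Each spine edge is traversed at least twice. Every other edge of $T$ leads to a stub, so it is traversed at least four times. The total is at least $4N-2L\ge3N+D$. Assume from now on that $L\ge N/4$, and note that there are at most $b$ anchors.

*Edges off the spine.* Contract all edges of $T$ that are traversed in stage 2. Call a vertex of the contracted tree *touched* if the learner stands at one of its nodes during stage 2. The learner starts at $v_L$, and it can reach another vertex of the contracted tree only by arriving at an anchor or at the parent of a trap. So at most $b+2$ vertices are touched.

An untouched vertex is a single node of $T$ that is neither a stub nor the seed. It has degree 3 if it is a fork, and degree 2 otherwise. The contracted tree thus has at most $b+2$ leaves, and hence at most $b$ untouched forks. The touched vertices and the untouched forks divide it into at most $2b+1$ paths, each with at most $\sigma$ edges. Therefore all but $(2b+1)\sigma$ edges of $T$ are traversed in stage 2. The edges off the spine account for at least
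$$3(N-L)-(2b+1)\sigma \tag{8}$$
traversals.

*Edges on the spine.* Let $f_j=(v_{j-1},v_j)$. For $j>\sigma$, let $i(j)$ be the largest height of a stub that is smaller than $j$. Every fork on the spine is a stub or has a side branch containing one, so $j-\sigma\le i(j)<j$. Call $f_j$ *exceptional* if $j\le\sigma$, or if $i(j)$ is the height of an anchor or of the parent of the second trap. At most $(b+2)\sigma$ edges are exceptional.

Suppose $f_j$ is not exceptional. Let $i=i(j)$, and consider the moment just before the first query of stage 2 at a stub of height $i$. Until this moment $H\ge i$. Every anchor and trap parent chosen so far is therefore a stub of height greater than $i$, and so of height at least $j$. Hence $f_j$ is a bridge of the known graph. It separates an upper side, containing $v_L$, from a lower side, containing the seed. The learner has crossed it downwards during stage 2.

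We claim that the upper side still has an open node. If a trap is active, that trap is such a node. Otherwise, since $H>0$, the first trap has retired and the second has yet to appear. Its parent will have the current height $H$. So $H\ne i$, and there is an open stub of height at least $j$.

While the learner stays on the lower side, no node of the upper side gains a neighbor. Indeed, if the second trap appears on the lower side, all its anchors lie there too. The learner must therefore cross $f_j$ upwards again, which makes three traversals. The spine accounts for at least
$$3L-2(b+2)\sigma \tag{9}$$
traversals. Adding (8) and (9) proves the first claim.

*The withheld shortcut.* Let $b<p$. Each anchor of the first trap lowers $F$ by less than $D$. When this trap retires, we thus have $F\ge L-bD\ge D$, and so $H\le F-D$ under either retirement condition. Fix these values of $F$ and $H$.

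The first trap is connected to $T$ only at heights at least $F$, and the second only at heights at most $H$. The edges $f_j$ with $H<j\le F$ are therefore bridges of the final graph, and a closed walk traverses each of them an even number of times. There are at least $D$ of them, and (9) counted each either once or three times. This proves the second claim. □

**Proof of Theorem 2.** (i) Take $k=p=1$, $\sigma=\lceil12/\eta\rceil\le13/\eta$ and $K=\lceil\eta^2N/200\rceil$. By (7), $n\le(1+0.1\eta)N+6$, so the learner makes at most $(3-0.7\eta)N+18$ moves. If the limit $K$ were not reached, Lemma 4 would give
$$M\ge(3-0.26\eta)N-65/\eta,$$
which is a contradiction for large $N$. Hence $m\ge K\ge\eta^2n/250$ for all large $N$.

(ii) If $\eta>1/9$, use a star with $k$ leaves centered at the seed, and label each leaf opposite to its prediction. Then $m=k$ and $\delta\le k+1$.

Otherwise take $p=\lfloor1/(9\eta)\rfloor\ge1/(18\eta)$, $K=\lceil kp/2\rceil$ and $\sigma=\lceil\sqrt N\rceil$. If the limit $K$ is not reached, at least $k/2$ blocks have $b<p$. For fixed $k$ and $p$, Lemma 4 and (7) then give
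$$M\ge\Big(3+\frac1{8p}\Big)kN-O(\sqrt N),\qquad n\le kN+O(\sqrt N).$$
Since $1/(8p)>\eta$, this contradicts $M\le(3+\eta)n$ for large $N$. Hence $m\ge K\ge k/(36\eta)$. □

A learner that always makes at most $3n$ moves falls under (ii) for every $\eta>0$. Its mistakes are therefore unbounded on graphs with $\delta\le6$.

## 6. Approaching $\delta$ mistakes with a linear walk

The star used above shows that no deterministic learner can guarantee fewer than $\delta-1$ mistakes, however long its walk. We now give an algorithm, RING, whose ratio $m/\delta$ is bounded by a quantity that tends to 1 exponentially fast in the number of moves per node. Its parameter is $r\in\{2,3,\dots\}\cup\{\infty\}$.

After entering a cluster, RING looks for an exit from it, as CGA does. It gives up when both directions in which it could continue have been used too often.

**Data structure.** The algorithm *handles* the known edges with equally labeled endpoints one at a time. The handled edges divide the visited nodes into connected *pieces*. A node will be declared *finished* only when it is closed and all its edges to nodes of the same label have been handled.

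The unfinished nodes of a piece are arranged in a cyclic list called its *ring*. Consecutive nodes are joined by walks called *links*, and each link has an integer *rank*. A newly visited node forms a ring by itself, with one empty link of rank 0. When links are concatenated, the result takes the larger rank unless stated otherwise. Rings change in two ways.

- *Finishing* a node removes it from its ring and concatenates its two links. If the node is alone in its ring, the ring disappears. The piece is then a whole cluster, so this happens once per cluster.
- Suppose the learner stands at $x$ and handles an edge $(x,z)$ to another piece. Both endpoints are unfinished. Choose a link at $x$ of smallest rank and detach it from $x$ at one end. In the gap insert the step $(x,z)$, the whole ring of $z$ from $z$ back to $z$, and the step $(z,x)$. The first step is a new link of rank 0. The last link of the ring of $z$, the step $(z,x)$ and the detached link are concatenated. We call this a *splice*. It does not decrease the largest rank of a link at $x$.

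**Work at $x$.** Handle all unhandled edges from $x$ to visited nodes with the same label. If $x$ is open, query it. After a correct prediction, step back to $x$ and repeat. Work ends when a mistake is made, or when $x$ can be finished.

**Chase.** A chase starts at a node on which a mistake has just been made. Work at the current node $x$. If this produces a mistake, continue the chase from the new node. Otherwise finish $x$ and proceed as follows.

1. If $x$ was alone in its ring, stop.
2. Otherwise let $\alpha\le\beta$ be the ranks of its two links. If $\alpha=r$, *give up* and stop.
3. If $\alpha<r$, walk along the link of rank $\alpha$ to the neighboring node of the ring. Give the concatenated link the rank $\max\{\alpha+1,\beta\}$, and continue the chase.

When the chase stops, the learner retraces all link crossings and mistaken queries of the chase, including the query that started it.

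**Visit $x$.** While $x$ is unfinished, work at $x$. Run a chase if this produces a mistake, and finish $x$ otherwise. Then, for each node that was discovered by a query at $x$, move to it, visit it recursively, and move back.

RING visits the seed. Every discovered node is eventually visited and finished, so the whole graph is explored.

**Theorem 3.** *For every integer $r\ge2$,* RING *satisfies*
$$M\le4(r+1)(n-1)\qquad\text{and}\qquad m\le\frac{\delta}{1-2^{1-r}}.$$
*For $r=\infty$ and $\delta\ge1$, it satisfies $m\le\delta$ and $M\le4(2+\log_2\delta)(n-1)$.*

In particular, $r=1+\lceil\log_2(1+1/\varepsilon)\rceil$ gives at most $(1+\varepsilon)\delta$ mistakes.

**Proof of Theorem 3.** Fix a cluster $C$ with $m_C\ge1$ entries. Each entry begins a *search*, by which we mean the part of a chase up to the next mistake or stop. Give a link weight $0$ if its rank is 0, and weight $2^{\alpha-1}$ if its rank is $\alpha\ge1$. Let $\Phi_C$ be the total weight of the links in $C$.

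The only event that increases $\Phi_C$ is a crossing with $\alpha=\beta=0$, which adds 1. After the first crossing of a search, the node at which the learner works always has a link of positive rank. So each search adds at most 1 to $\Phi_C$. For finite $r$, no rank exceeds $r$, and giving up merges two links of rank $r$ into one. This lowers $\Phi_C$ by $2^{r-1}$. Hence at most $2^{1-r}m_C$ searches in $C$ give up.

At most one search in $C$ stops by rule 1. Every search that does not stop ends with an exit, which discovers a node of $\overline{\partial C}$. The node from which the first entry was made also lies in $\overline{\partial C}$, and it was discovered before any of these searches. Therefore
$$m_C\le2^{1-r}m_C+1+\big(|\overline{\partial C}|-1\big).$$
We also have $m_C\le|\underline{\partial C}|$. Summing over clusters proves the mistake bound, where $2^{1-r}=0$ if $r=\infty$.

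The queries and their reversals take $2(n-1)$ moves. The recursion of Visit takes another $2(n-1)$. There are at most $n-1$ splices, each of which adds two steps to the links. The rank of the link containing a given step never decreases, and it increases whenever that step is crossed under rule 3. So each step is crossed at most $r$ times, and crossings and their reversals take at most $4r(n-1)$ moves.

If $r=\infty$, every positive rank $\alpha$ occurring in $C$ satisfies $2^{\alpha-1}\le m_C\le\delta$. The same count then applies with $1+\log_2\delta$ in place of $r$. □

## 7. Computational complexity

In REROUTE, the route of a trip can be found in time linear in the number of edges incident to the nodes it discovers. Over the whole run this takes $O(|E|)$ time. By the estimates in Lemma 2 the budget stays positive, so by (1) the plan has length $O(n)$. Each round can therefore locate its segment and rewrite the plan in $O(n)$ time. The total time is $O(|E|+n+n\delta/\eta)$.

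In RING, rings and links can be stored as doubly linked lists, so that splicing and finishing take constant time. With a union-find structure for the pieces, the total time is $O(|E|\log n+M)$.

## 8. Conclusions and open questions

Let $\rho(c)$ be the infimum of the factors $\rho$ for which a deterministic learner can guarantee both $cn$ moves and $\rho\delta$ mistakes. We have shown that $\rho(c)$ is infinite for $c\le3$, that $\rho(c)=\Theta(1/(c-3))$ for $3<c\le4$, and that $1\le\rho(c)\le1+2^{-\Omega(c)}$ for large $c$.

We do not know whether $\rho(c)=1$ for some finite $c$. For the exact bound $m\le\delta$ of [2], our best walk has length $O(n\log(2+\delta))$.

Theorem 2 uses both determinism and the return to the seed. It is open whether the threshold drops below 3 when either requirement is removed.

Finally, CGA also handles real-valued labels, where it competes with a whole hierarchy of regular partitions at once. It would be interesting to know whether a walk of linear length can do the same.
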